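# The Regret of ABC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the acceptance threshold of ABC reinforcement learning affects its regret. The agent chooses among $K$ policies by Thompson sampling. It accepts a simulator that reproduces the mean utility of each policy to within $\kappa n^{-\alpha}$, where $n$ is the number of times that policy has been used. For $\alpha=1/2$, the Bayesian regret after $T$ episodes is $\tilde O(\sqrt T)$ under every prior, with no assumption on the likelihood. Smaller thresholds can be harmful. For $K\ge4$ we find the exact worst-case exponent of $T$ for every $\alpha$, and it reaches one at $\alpha=\frac12+\frac1{K-2}$. Finally, we give a problem with five policies in which exact matching, with positive probability, never tries the optimal policy.

## 1 Introduction

ABC reinforcement learning (Dimitrakakis and Tziortziotis, 2013) is a form of Thompson sampling for problems where simulators are available but likelihoods are not. Following Approximate Bayesian Computation (ABC), the agent draws simulators from a prior until one of them reproduces a statistic of its history to within a threshold. It then acts optimally for that simulator. The statistic proposed in that work is the mean utility, with a margin taken from Hoeffding's inequality.

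The threshold is usually seen as a concession to computation, to be made as small as the budget permits. However, Dimitrakakis and Tziortziotis also observed that the ABC posterior, unlike the exact one, depends on the policy that collected the data. In online use, that policy is itself chosen by ABC. This raises a question: *with unlimited computation, which threshold should the agent use?*

We show that the Hoeffding scale is the right one, and we compute the price of departing from it in either direction. For a large threshold, the price is the expected loss of resolution. For a small one, the agent can mistake the effects of its own choices for evidence, and may never learn.

### 1.1 The setting

The agent interacts with an episodic environment using policies $0,\dots,K-1$, where $K\ge2$. A simulator $\mu\in\mathcal M$ assigns to each policy $i$ a distribution on $[0,1]$ for the utility of an episode. Its mean is $V_i(\mu)$ and its standard deviation is $\sigma_i(\mu)$. Nothing is assumed about the dynamics within an episode. We write $\pi^*(\mu)$ for an optimal policy, with ties broken by a fixed measurable rule.

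The real environment $\mu$ is drawn from the agent's prior $\xi$. Given $\mu$, the utilities $U_{i,k}$ obtained at the $k$-th use of policy $i$ are independent. We set
$$\bar U_i(n)\triangleq\frac1n\sum_{k\le n}U_{i,k},\qquad \bar U_i(0)\triangleq\tfrac12,$$
and $\bar U(n)\triangleq(\bar U_i(n_i))_i$ for a vector of counts $n$. The policy used in episode $t$ is $\pi_t$, and $N_i(t)$ counts the uses of $i$ before that episode. The Bayesian regret is
$$R_T(\xi)\triangleq\mathbb E\sum_{t=1}^T\big(V_{\pi^*(\mu)}(\mu)-V_{\pi_t}(\mu)\big).$$

### 1.2 Related work and our contribution

Exact Thompson sampling has Bayesian regret $O(\sqrt{KT\ln T})$ under every prior (Russo and Van Roy, 2014), and the logarithm can be removed (Bubeck and Liu, 2013). For approximate posteriors, Phan et al. (2019) show that a small, adversarially placed error can cause linear regret. Mazumdar et al. (2020) obtain guarantees for Langevin samplers under log-concavity. These results do not cover ABC with an insufficient statistic, which may be far from the exact posterior even at threshold zero.

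Dimitrakakis and Tziortziotis (2013) bound the KL divergence between the exact and ABC posteriors. Their Lipschitz assumption forces the statistic to be sufficient, so it generally fails for mean utilities. Masini et al. (2026) develop an online version based on sequential Monte Carlo. We know of no regret bound for either method.

For non-adaptive data, rejection ABC needs a threshold $o(n^{-1/2})$ to quantify uncertainty correctly in regular models (Frazier et al., 2018; Li and Fearnhead, 2018). It is classical that a sampling rule need not be ignorable when it depends on data left out of the analysis (Rubin, 1976). It is also known that Bayes factors based on summaries can favour a wrong model that matches their mean (Marin et al., 2014). Our lower bound draws on both phenomena, with the harmful sampling rule generated by ABC itself.

Our contribution is the exact worst-case regret exponent as a function of the threshold. It shows that the small thresholds recommended for inference can be unsafe for control. The upper bound controls the reciprocal of the probability of choosing the optimal policy, an idea of Agrawal and Goyal (2013). To make it sharp, we adapt Krylov's occupation estimate for diffusions (Krylov, 1980, Ch. 2) to sample means. Kuo and Trudinger (1990) give related discrete estimates.

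Section 2 defines the algorithm. Section 3 states the regret bounds, and Section 4 describes the domain in which small thresholds fail. We conclude in Section 5. All proofs are in the appendix.

## 2 ABC with adaptively chosen policies

We first define the online algorithm, and then explain why the usual analysis of Thompson sampling does not apply to it.

### 2.1 ABC inference from episode utilities

Fix $\kappa,\alpha>0$ and let
$$\varepsilon(n)\triangleq\kappa n^{-\alpha}\quad(n\ge1),\qquad\varepsilon(0)\triangleq\kappa .$$
As Dimitrakakis and Tziortziotis prescribe for episodic problems, the agent stores the sequence of policies it has used and replays it in each proposed simulator. Their experiments collect data with a single policy. Here there are several, so we apply their utility statistic to each one separately.

> **Algorithm 1: Online ABC-RL**
>
> For $t=1,2,\dots$
> 1. Draw $\mu'\sim\xi$.
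> 2. For each $i$, simulate $N_i(t)$ episodes of policy $i$ in $\mu'$, and let $\bar U_i'$ be their mean utility.
> 3. If $|\bar U'_i-\bar U_i(N_i(t))|>\varepsilon(N_i(t))$ for some $i$ with $N_i(t)\ge1$, return to step 1.
> 4. Set $\mu_t=\mu'$ and use $\pi_t=\pi^*(\mu_t)$ in the real environment.

The loop ends almost surely, because for every $n$ the vector $\bar U(n)$ almost surely lies in the support of its marginal law. When utilities take finitely many values, we also allow exact matching, $\varepsilon\equiv0$, which we denote by $\alpha=\infty$.

Consider the Hoeffding statistic of the original paper, with equally many real and simulated episodes and no further slack. At error probability $p$, it is the case $\alpha=1/2$, $\kappa=\sqrt{\ln(2/p)}$.

Given the history, let $W_t(i)$ be the probability that a single proposal is accepted and has optimal policy $i$. Let $W_t=\sum_iW_t(i)$. The agent then chooses $i$ with probability
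$$q_t(i)=W_t(i)/W_t .$$

### 2.2 Dependence on the policy

Replaying treats the counts as though they had been fixed in advance. In fact they depend on earlier values of the means, which the statistic no longer contains. So even with exact matching, $\mu_t$ need not follow the conditional law of $\mu$ given the counts and means. If it did, the argument of Russo and Van Roy (2014) would apply directly.

**Remark 2.1.** *Let utilities take finitely many values. Suppose that each proposal simulates the entire learning agent, and is accepted only if both the counts and the means match exactly. Then the regret is $O(\sqrt{KT\ln T})$.*

This variant must run ABC recursively inside every proposal. From now on we consider only Algorithm 1.

## 3 Regret of ABC reinforcement learning

Our main result holds for arbitrary priors, including those that make the policies dependent and those with unknown noise levels. Define
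$$
\rho(K,\alpha)\triangleq
\begin{cases}
1-\alpha, & \alpha\le\frac12,\\[2pt]
\min\left\{1,\ \frac12+\frac{K-2}{2}\left(\alpha-\frac12\right)\right\}, & \alpha\ge\frac12 .
\end{cases}
$$

**Theorem 3.1.** *Fix $K\ge2$ and $\kappa,\alpha\in(0,\infty)$, with $\alpha<1$ if $K\le3$. Let $\rho=\rho(K,\alpha)$.*

*(i) There is $C=C(K,\alpha,\kappa)$ such that $R_T(\xi)\le C\,T^{\rho}(\ln T)^C$ for every class of simulators, every prior $\xi$ and every $T\ge3$.*

*(ii) As $T\to\infty$, $\ \sup_\xi R_T(\xi)\ge T^{\rho-o(1)}$.*

In particular, the Hoeffding threshold attains the rate $\sqrt T$ of exact Thompson sampling, up to logarithmic factors. For $K\ge4$, the worst-case exponent is below one precisely when $\alpha<\frac12+\frac1{K-2}$. Thus every $\alpha>1/2$ fails once there are enough policies.

For $\alpha<1$, the additional loss from a small threshold is caused by simulators with very little noise.

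**Theorem 3.2.** *Let $1/2<\alpha<1$. Suppose that $\sigma_i(\mu)\ge\sigma_{\min}>0$ for all $i$ and $\xi$-almost all $\mu$. Then $R_T(\xi)\le C\sqrt T(\ln T)^C$ for $T\ge3$, where $C=C(K,\alpha,\kappa,\sigma_{\min})$.*

The agent can enforce this condition by averaging every utility, real or simulated, with an independent fair coin. This gives $\sigma_{\min}=1/4$ and halves all differences in value.

### 3.1 An occupation bound

We now explain the factor $K-2$. Throughout the paper, let
$$\beta\triangleq\max\{0,\ \min\{\alpha,1\}-\tfrac12\}.$$
For counts fixed in advance, the reciprocal of the ABC probability of the optimal policy has bounded expectation. However, the agent may abandon a policy just when its mean lies at a point where this reciprocal is large. Each mean ranges over at most about $T^\beta$ intervals of the width of the threshold. A union bound over all the means therefore costs $T^{K\beta}$.

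Two of the means can be exempted from the union bound: that of the optimal policy, and that of the policy being used in its place. This is the role of the following version of Krylov's estimate.

**Lemma 3.1.** *Let $Q$ be a rectangle of $(2M_1+1)\times(2M_2+1)$ unit squares, where $M_1,M_2$ are positive integers. Let $X_t$ be an adapted process in $\mathbb R^2$, and let $\tau_0\le\tau_1$ be bounded stopping times. Suppose that for $\tau_0\le t<\tau_1$:*

1. *$X_t\in Q$.*
2. *At most one coordinate is selected, coordinate $i$ with conditional probability $p_{i,t}$. Only a selected coordinate can change. Coordinate $i$ is selected at most $\ell_i$ times in total.*
3. *Given the past and the selection of $i$, its increment $D$ satisfies $|D|\le1$, $|\mathbb ED|\le M_i/\ell_i$ and $\mathbb ED^2\ge s_i^2$.*

*Let $g\ge0$ be constant on each square, with average $\bar g$ over $Q$. Then, for an absolute constant $C$,*
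$$\mathbb E\sum_{\tau_0\le t<\tau_1}\sqrt{p_{1,t}\,p_{2,t}\,g(X_t)}\le C\sqrt{\bar g\,H_1H_2},\qquad H_i\triangleq\min\{M_i^2/s_i^2,\ M_i\ell_i\}.$$

The bound depends only on the average of $g$, however the selections are made.

## 4 Failure of small thresholds

We now construct the priors behind the lower bound. In this section, $K\ge3$ and $1/2<\alpha\le\infty$.

### 4.1 Domain

Call the policies $1,\dots,K-1$ *ordinary*. For $0<\Delta\le1/4$, the prior $\xi_\Delta$ contains two kinds of simulator.

**The noisy simulator.** The simulator $\mu^*$ has probability $1/2$. In it, the utility of policy $0$ is Bernoulli$(\frac12+\Delta)$, and that of each ordinary policy is Bernoulli$(\frac12)$.

**The decoys.** For each ordinary $j$ and each integer $l\ge1$, the simulator $\mu^{j,l}$ has probability $1/(2(K-1)\,l(l+1))$. In it, the utility of policy $j$ is Bernoulli$(\frac12+2^{-l-1})$. Every other policy has constant utility $\frac12$.

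All utilities lie in $\{0,\frac12,1\}$. Every simulator has a unique optimal policy and is identified by its vector of values.

### 4.2 Results

**Theorem 4.1.** *Let $K\ge3$ and $1/2<\alpha\le\infty$.*

*(i) Suppose that $K\ge5$ and $\alpha>\frac12+\frac1{K-2}$. Under the prior $\xi_{1/4}$, with positive probability, Algorithm 1 never uses the optimal policy. Hence $R_T(\xi_{1/4})=\Omega(T)$.*

*(ii) In all cases, $\ \sup_\Delta R_T(\xi_\Delta)\ge T^{\min\{1,\,(1+(K-2)\beta)/2\}-o(1)}$.*

The mechanism is easiest to see with exact matching and $\mu=\mu^*$. Suppose that the mean of an ordinary policy $j$ differs from $\frac12$, while all other means equal $\frac12$. The only decoys that fit are those recommending $j$. So the agent tends to keep using $j$ until its mean returns to exactly $\frac12$. It then moves on, and leaves that mean in place.

As a result, $K-2$ ordinary means equal $\frac12$ at all times. A decoy reproduces this with certainty. A replay in the real environment does so with probability about $t^{-(K-2)/2}$, which is summable for $K\ge5$. The agent thus rejects the truth because of a coincidence that it has itself produced.

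## 5 Conclusion

In ABC reinforcement learning, the threshold has a statistical role as well as a computational one. At the Hoeffding scale, it prevents the agent from drawing strong conclusions from the exact point at which it stopped using a policy. This gives $\tilde O(\sqrt T)$ regret from mean utilities alone. By Theorems 3.1 and 4.1, no other power of $n$ does so for all priors when $K\ge3$.

Our analysis assumes exact planning and does not count proposals. It also treats $K$ as fixed, and the power of the logarithm in our bound grows with $K$. We have not determined the best dependence on $K$, nor the exact exponent when $K\le3$ and $\alpha\ge1$.

## A Collected proofs

We use three published results in addition to elementary inequalities.

**Gaussian coupling** (Sakhanenko, 1984). There is an absolute constant $c_0>0$ with the following property. Let $\zeta_1,\dots,\zeta_n$ be independent and centred, with $\lambda\,\mathbb E|\zeta_k|^3e^{\lambda|\zeta_k|}\le\mathbb E\zeta_k^2$ for all $k$. Then their sum $S$ can be coupled with a centred Gaussian $S'$ of the same variance so that $\mathbb Ee^{c_0\lambda|S-S'|}\le1+\lambda\sqrt{\operatorname{Var}S}$. If $|\zeta_k|\le1$, we may take $\lambda=1/2$.

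**Monotone transport** (Brenier, 1991; McCann, 1997). Let $f_1,f_2$ be positive probability densities on bounded rectangles $Q_1,Q_2$. There is a convex $u:\mathbb R^2\to\mathbb R$, with all subgradients in the closure of $Q_2$, such that $f_2(\nabla u)\det D^2u=f_1$ almost everywhere on $Q_1$. Here $D^2u$ is the absolutely continuous part of the distributional Hessian. Outside $Q_1$, we extend $u$ as the supremum of its tangent planes.

**Lévy's Borel–Cantelli lemma** (Williams, 1991, §12.15). Consider an adapted sequence of events. Almost surely, if the sum of their conditional probabilities diverges, then the number that have occurred is asymptotic to the partial sum.

### Proof of Remark 2.1

At episode $t$, let $B_i=\min\{1,\bar U_i(N_i)+\sqrt{\ln T/N_i}\}$, with $B_i=1$ if $N_i=0$. The vector $B$ is a function of the counts and means. Given these, $\mu_t$ and $\mu$ have the same law. Hence $\mathbb EB_{\pi^*(\mu)}=\mathbb EB_{\pi_t}$, and the regret of the episode is
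$$\mathbb E[V_{\pi^*(\mu)}(\mu)-B_{\pi^*(\mu)}]+\mathbb E[B_{\pi_t}-V_{\pi_t}(\mu)].$$
By Hoeffding's inequality, the following holds for all $t\le T$ outside an event of probability $2K/T$. The first bracket is nonpositive, and the second is at most $\min\{1,2\sqrt{\ln T/N_{\pi_t}}\}$. Summing over $t$ gives $O(K+\sqrt{KT\ln T})$, which suffices because the regret is at most $T$. ∎

### Proof of Lemma 3.1

By adding a small constant, we may assume $g>0$. Transport the density proportional to $g$ on $Q$ to the uniform density on $\prod_i[-1/M_i,1/M_i]$. Since $Q$ has area at most $9M_1M_2$, we obtain a convex $u$ with
$$|\partial_iu|\le\frac1{M_i},\qquad \partial_{11}u\,\partial_{22}u\ge\det D^2u\ge\frac{4g}{9M_1^2M_2^2\,\bar g}\quad\text{a.e. on }Q.$$
On each unit square $z$, let $h_i$ be the constant $M_i^2\int_z\partial_{ii}u$. The Cauchy–Schwarz inequality and the gradient bound give, respectively,
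$$g\le\tfrac94\,\bar g\,h_1h_2,\qquad h_i\le2M_i.\tag{A.1}$$

Let $\psi$ be a smooth, compactly supported probability density with $\psi\ge1/25$ on $[-2,2]^2$. Put $v=u*\psi$, so that $|\partial_iv|\le1/M_i$. The singular part of the distribution $\partial_{ii}u$ is nonnegative. Hence $\partial_{ii}v(y)\ge h_i(x)/(25M_i^2)$ whenever $x\in Q$ and $\|y-x\|_\infty\le1$. For $\tau_0\le t<\tau_1$, Taylor's formula gives
$$\mathbb E[v(X_{t+1})-v(X_t)\mid\text{past}]\ge\sum_{i=1}^2p_{i,t}\Big(\frac{s_i^2h_i(X_t)}{50M_i^2}-\frac1{\ell_i}\Big).$$

Between $\tau_0$ and $\tau_1$, coordinate $i$ changes by at most $2M_i+2\le4M_i$. So $v$ changes by at most $8$. Also $\mathbb E\sum_tp_{i,t}\le\ell_i$. Summing the last display over $t$ therefore gives
$$\mathbb E\sum_tp_{i,t}h_i(X_t)\le500M_i^2/s_i^2 .$$
By (A.1), the same expectation is at most $2M_i\ell_i$, and hence at most $500H_i$. The first part of (A.1) and the Cauchy–Schwarz inequality complete the proof. ∎

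### Proof of Theorem 3.1(i)

If $\alpha\ge1$ and $K\ge4$, then $\rho=1$ and there is nothing to prove. So let $\alpha<1$. We may take $T$ larger than any constant depending on $(K,\alpha,\kappa)$, and $C$ denotes such constants.

Put $\Lambda=(\ln T)^2$. The symbol $\delta$ denotes any quantity bounded by $Ce^{-\Lambda/C}$. Multiplying $\delta$ by a fixed power of $T$ gives another such quantity.

**Step 1: blocks of counts.** Choose a fixed power $n_0$ of $\Lambda$ such that $n_0\ge\Lambda^3$ and $\kappa n_0^{1-\alpha}\ge6\Lambda^2$. Partition the nonnegative integers into blocks $\{\nu,\dots,\nu+\ell-1\}$ as follows. A block with $\nu<n_0$ is *short* and has $\ell=1$. Any other block is *long* and has $\ell=\lceil\nu/\Lambda^3\rceil\le2\nu/\Lambda^3$. We need only the blocks with $\nu<T$, and there are at most $\Lambda^C$ of them.

Fix a block and a utility distribution with mean $V$ and standard deviation $\sigma$. Put $\eta=\varepsilon(\nu)/6$. Then $5\eta\le\varepsilon(n)\le6\eta$ throughout the block, and $\nu\eta\ge\Lambda^2$ if the block is long. For a long block, define
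$$Y\sim\mathcal N(V,\sigma^2/\nu),\qquad r=\sigma/\sqrt{\nu\Lambda}.$$
For a short block, let $Y$ have the law of $\bar U(\nu)$, and let $r=0$.

For an interval $I$, write $I^+=I+[-\eta,\eta]$. We claim that for $n$ in the block and $|d|\le r$,
$$\mathbb P(\bar U(n)\in I)\le2\,\mathbb P(Y\in I^+)+\delta,\qquad \mathbb P(Y\in I)\le2\,\mathbb P(\bar U(n)\in I^+)+\delta,\tag{A.2}$$
$$\mathbb P(Y+d\in I)\le3\,\mathbb P(Y\in I)+\delta .\tag{A.3}$$
These are trivial if the block is short or $\sigma=0$.

Otherwise, the Gaussian coupling places $\bar U(n)$ within $\Lambda/n\le\eta$ of a variable $Y_n\sim\mathcal N(V,\sigma^2/n)$, except with probability $\delta$. Each of $Y_n$, $Y$ and $Y+d$ has mass $\delta$ outside the interval $V\pm\sigma\sqrt{\Lambda/\nu}$. On that interval, the log-densities of $Y_n$ and $Y$ differ by at most $\Lambda^{-3}+\Lambda^{-2}$. On the same interval, the density of $Y+d$ is at most $e$ times that of $Y$. This proves the claim.

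We also claim that for a long block, except with probability $\delta$, all $n$ in the block satisfy
$$|\bar U(n)-V|\le\Lambda(r+\eta),\qquad|\bar U(n)-\bar U(\nu)|\le r+\eta .\tag{A.4}$$
By Bernstein's inequality, a sum of $k$ centred utilities exceeds $\sigma\sqrt{k\Lambda}+\Lambda$ in absolute value with probability at most $2e^{-\Lambda/2}$. This gives the first bound. For the second, write
$$\bar U(n)-\bar U(\nu)=\frac1n\sum_{k=\nu+1}^n(U_k-V)-\frac{n-\nu}n\big(\bar U(\nu)-V\big).$$
By the same inequality, its absolute value is at most $r\sqrt{2/\Lambda}+\eta/\Lambda+2(r+\eta)/\Lambda^2\le r+\eta$.

**Step 2: cells.** Fix a policy $a$ and a *box* $J=\prod_iJ_i$ of blocks. We index the quantities of Step 1 by the policy $i$, and take the coordinates of $Y=(Y_i)_i$ independent given $\mu$. Note that $r_i$ depends on $\mu$, while $\eta_i$ does not.

Identify $z\in\mathbb Z^K$ with the cell $\prod_i[z_i\eta_i,(z_i+1)\eta_i)$. Let $z^{[k]}$ be the union of the cells $z'$ with $\|z'-z\|_\infty\le k$. With $\mu\sim\xi$, define
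$$\phi(A)=\mathbb P(Y\in A),\qquad\phi_a(A)=\mathbb P(Y\in A,\ \pi^*(\mu)=a).$$
Call $z$ *heavy* if $\phi_a(z^{[3]})\ge T^{-2K-2}$. Set $g(z)=\phi(z^{[7]})/\phi_a(z^{[3]})$ on heavy cells, and $g(z)=0$ elsewhere.

There are at most $7^KT^{2K+2}$ heavy cells, so $\sum_zg(z)\le T^C$. Moreover,
$$\sum_zg(z)\,\phi_a(z^{[3]})\le\sum_z\phi(z^{[7]})=15^K.\tag{A.5}$$

Suppose that $N(t)\in J$, and let $z_t$ be the cell containing $\bar U(N(t))$. The acceptance region contains $z_t^{[4]}$ and is contained in $z_t^{[6]}$. Multiply (A.2) over the coordinates and integrate over the proposal. This gives
$$W_t(a)\ge2^{-K}\phi_a(z_t^{[3]})-\delta,\qquad W_t\le2^K\phi(z_t^{[7]})+\delta.$$
Therefore, if $z_t$ is heavy,
$$q_t(a)\,g(z_t)\ge1/C,\qquad W_t\ge T^{-2K-2}/C .\tag{A.6}$$

**Step 3: a good event.** Let $\gamma=\min\{\alpha,1/2\}$ and $w(n)=C\sqrt\Lambda\,(n+1)^{-\gamma}$, with $C$ large enough. Let $\mathcal E$ be the event that all of the following hold.

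1. The bounds (A.4) hold for every policy and every long block.
2. For every $n\in\{0,\dots,T-1\}^K$, the vector $\bar U(n)$ lies in a cell that is heavy for $a=\pi^*(\mu)$ and the box containing $n$.
3. For every $t\le T$ and every $i$, $\ |V_i(\mu_t)-V_i(\mu)|\le w(N_i(t))$.

The first condition fails with probability $\delta$.

For the second, fix $a$, $n$ and a cell $z$ that is not heavy. By (A.2),
$$\mathbb P(\pi^*(\mu)=a,\ \bar U(n)\in z)\le CT^{-2K-2}.$$
At most $CT^K$ cells meet $[0,1]^K$, and there are $T^K$ vectors $n$. So the condition fails with probability at most $CT^{-2}$.

For the third, Hoeffding's inequality places every real mean $\bar U_i(n)$, $1\le n\le T$, within $\sqrt{\Lambda/n}$ of its expectation, except with probability $\delta$. Given the history, the accepted proposal violates the corresponding bound with probability at most $2Ke^{-2\Lambda}/W_t$. This is $\delta$ whenever the second part of (A.6) holds. The acceptance rule and the triangle inequality then give the condition.

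Altogether, $\mathbb P(\mathcal E^c)\le CT^{-2}$.

**Step 4: time spent in a box.** For $b\ne a$, define
$$T_{a,b,J}=\mathbb I\{\mathcal E,\ \pi^*(\mu)=a\}\cdot\#\{t\le T:N(t)\in J,\ \pi_t=b\}.$$
We shall show that
$$\mathbb E\,T_{a,b,J}\le C\sqrt{(\nu_a+1)\,T^{1+(K-2)\beta}}.\tag{A.7}$$

Let $\mathcal G$ be generated by $\mu$ and the first $\nu_i$ utilities of each policy $i$. We condition on $\mathcal G$, on the event $\pi^*(\mu)=a$, and use the filtration generated by $\mathcal G$ and the history. In it, $\pi_t$ still has conditional law $q_t$. While $N(t)\in J$, the next utility of each policy is a fresh draw.

Let $z_*$ be the cell containing $\bar U(\nu)$. Put
$$M_i=\lceil r_i/\eta_i\rceil+1\le CT^\beta,\qquad\mathcal Q=\{z_*+j:\ |j_i|\le M_i\text{ for all }i\}.$$
Let $\tau_0$ be the first $t$ with $N(t)\in J$. Let $\tau_1$ be the first $t\ge\tau_0$ at which one of the following occurs:

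- $N(t)\notin J$;
- $z_t$ is not a heavy cell of $\mathcal Q$;
- the current mean of a policy with a long block violates the first bound in (A.4).

Cap both times at $T+1$. Counts never return to a box after leaving it. Hence all episodes counted by $T_{a,b,J}$ lie in $[\tau_0,\tau_1)$.

We apply Lemma 3.1 to the two coordinates $\bar U_i(N_i(t))/\eta_i$, $i\in\{a,b\}$, where coordinate $i$ is selected if $\pi_t=i$. If $J_i$ is short, we freeze its coordinate at $\bar U_i(\nu_i)/\eta_i$ and take $s_i=0$. If $J_i$ is long, the increment at count $n$ is
$$D=\frac{U_{i,n+1}-\bar U_i(n)}{(n+1)\eta_i}.$$
It satisfies
$$|D|\le\Lambda^{-2},\qquad|\mathbb ED|\le\frac{\Lambda M_i}{\nu_i}\le\frac{M_i}{\ell_i},\qquad\mathbb ED^2\ge s_i^2\triangleq\frac{\sigma_i^2}{4\nu_i^2\eta_i^2}.$$
If $r_i\le\eta_i$, then $H_i\le2\ell_i$. Otherwise $M_i\le3r_i/\eta_i$, and so $H_i\le36\nu_i/\Lambda$. In both cases, $H_i\le C(\nu_i+1)$.

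Let $g^*$ be the maximum of $g$ over the other $K-2$ coordinates within $\mathcal Q$. With sums over $\tau_0\le t<\tau_1$,
$$
\begin{aligned}
\mathbb E[T_{a,b,J}\mid\mathcal G]&\le\mathbb E\Big[\sum_tq_t(b)\,\Big|\,\mathcal G\Big]
\overset{(a)}{\le}C\,\mathbb E\Big[\sum_t\sqrt{q_t(a)q_t(b)g^*(X_t)}\,\Big|\,\mathcal G\Big]\\
&\overset{(b)}{\le}C\sqrt{(\nu_a+1)\,T\;\overline{g^*}}
\overset{(c)}{\le}C\sqrt{(\nu_a+1)\,T^{1+(K-2)\beta}\operatorname{avg}_{\mathcal Q}g}.
\end{aligned}
$$
Here (a) uses (A.6) and $q_t(b)\le\sqrt{q_t(b)}$, and (b) is Lemma 3.1. For (c), bound the maximum by the sum, which has $\prod_{i\ne a,b}(2M_i+1)$ terms.

It remains to average over $\mathcal G$. Given $\mu$, the set of shifts $j$ defining $\mathcal Q$ is deterministic, and $|j_i|\eta_i\le r_i+2\eta_i$. So (A.2) and (A.3) give
$$\mathbb P(z_*+j=z\mid\mu)\le6^K\,\mathbb P(Y\in z^{[3]}\mid\mu)+\delta .$$
Multiply by $g(z)$, sum over $z$, average over $j$, and integrate over $\{\pi^*(\mu)=a\}$. By (A.5),
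$$\mathbb E\big[\mathbb I\{\pi^*(\mu)=a\}\operatorname{avg}_{\mathcal Q}g\big]\le C.\tag{A.8}$$
Jensen's inequality now gives (A.7).

**Step 5: the regret.** Write $a=\pi^*(\mu)$ and $b=\pi_t$. Since $b$ is optimal for $\mu_t$, on $\mathcal E$ we have
$$V_a(\mu)-V_b(\mu)\le w(N_a(t))+w(N_b(t)).$$
The second terms sum to at most $C\sqrt\Lambda\,T^{1-\gamma}$. Episodes with $b=a$ have no regret, so (A.7) gives
$$R_T(\xi)\le C+C\sqrt\Lambda\,T^{1-\gamma}+\sum_{a\ne b}\sum_Jw(\nu_a)\,\mathbb ET_{a,b,J}\le\Lambda^C\,T^{1-\gamma+(K-2)\beta/2}.$$
Together with $R_T(\xi)\le T$, this is the stated bound. ∎

### Proof of Theorem 3.2

We modify Step 4 above, now letting constants depend on $\sigma_{\min}$. Since $\alpha>1/2$, we can take $n_0$ to be a large enough power of $\Lambda$ that $\eta_i\le r_i$ on all long blocks, for almost every simulator.

Let $\tau_0\le t<\tau_1$. The cells $z_t$ and $z_*$ agree in the coordinates with short blocks. In any other coordinate they differ by a translation of length at most
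$$M_i\eta_i\le3r_i(\mu)\le\frac{3}{2\sigma_{\min}}\,r_i(\mu')$$
for almost every $\mu'$. Applying (A.3) a bounded number of times gives
$$\phi(z_t^{[7]})\le C\phi(z_*^{[7]})+\delta,\qquad\phi_a(z_*^{[3]})\le C\phi_a(z_t^{[3]})+\delta .$$

If $z_*$ is not heavy, then $T_{a,b,J}=0$. If it is heavy, these bounds give $g(z_t)\le Cg(z_*)$. Then $q_t(a)\ge1/(Cg(z_*))$ by (A.6). Policy $a$ is used at most $\ell_a$ times in the box, so
$$\mathbb E[\tau_1-\tau_0\mid\mathcal G]\le\min\{T,\ C\ell_ag(z_*)\}\le C\sqrt{(\nu_a+1)\,T\,g(z_*)} .$$
The proof of (A.8), with $j=0$, shows that $\mathbb E[\mathbb I\{\pi^*(\mu)=a\}g(z_*)]\le C$. Thus (A.7) holds without the factor $T^{(K-2)\beta}$, and Step 5 completes the proof. ∎

### Proof of Theorem 4.1

We work on the event $\mu=\mu^*$. Constants do not depend on $\Delta$ or $T$. Call a count $n$ *centred* for policy $i$ if $|\bar U_i(n)-\frac12|\le\varepsilon(n)$. A policy is centred if its current count is.

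**Step 1: acceptance probabilities.** Let $L_p(n,x)$ be the probability that the mean of $n$ Bernoulli$(p)$ variables is within $\varepsilon(n)$ of $x$, with $L_p(0,x)=1$. Let
$$\tilde L=\sum_{l\ge1}\frac{L_{1/2+2^{-l-1}}}{l(l+1)}.$$
We have
$$L_p(n,x)\le C(n+1)^{-\beta}\quad\text{for }p\in[\tfrac12,\tfrac34],\qquad\tilde L(n,x)\ge\frac{L_{1/2}(n,x)}{C\ln(n+2)}.\tag{A.9}$$
For the first bound, the window admits at most $Cn^{1/2-\beta}$ values of the sum, each of probability at most $C/\sqrt n$. For the second, consider the indices with $2^{-l}\le1/(n+1)$. They have total weight at least $1/(C\ln(n+2))$. For each of them, every sequence of $n$ outcomes has likelihood ratio at least $(1-2^{-l})^n\ge1/e$ against fair coins.

If $x$ is an attainable centred mean, then also
$$L_{1/2}(n,x)\ge(n+1)^{-\beta}/C.\tag{A.10}$$
Indeed, the window then contains at least $n^{1/2-\beta}/C$ attainable sums, including $nx$. All of them lie within $2\kappa\sqrt n$ of $n/2$, so each has probability at least $1/(C\sqrt n)$.

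Write $L[i]$ for a function $L$ evaluated at the current count and mean of policy $i$. For ordinary $j$,
$$W_t(0)=\frac12L_{1/2+\Delta}[0]\prod_{i\ge1}L_{1/2}[i],\qquad W_t(j)=\frac{\tilde L[j]}{2(K-1)}\prod_{i\ne j}\mathbb I\{i\text{ centred}\}.\tag{A.11}$$

**Step 2: the inner chain.** By (A.11), an ordinary policy is used only when all other policies are centred. So at most one ordinary policy is off-centre at any time. Given that an ordinary policy is used, it is chosen by the following rule.

- If an ordinary policy is off-centre, it is chosen.
- Otherwise the step is *free*, and $j$ is chosen with probability proportional to $\tilde L[j]$.

This rule involves neither policy $0$ nor $\Delta$. It defines a Markov chain on the ordinary counts and means, which we call the *inner chain*.

We may generate this chain in advance. Algorithm 1 then uses policy $0$ with probability $q_t(0)$, and otherwise advances the chain by one step. Let $m(s)$ be the smallest ordinary count after $s$ steps of the chain.

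**Step 3: the number of centred counts.** For a sequence of fair coins, let $Z(n)$ be the number of centred counts below $n$. We claim that almost surely
$$Z(n)=n^{1-\beta+o(1)}.\tag{A.12}$$
By (A.9), $\mathbb EZ(n)\le Cn^{1-\beta}$. The upper bound follows from Markov's inequality, the Borel–Cantelli lemma along powers of two, and monotonicity.

For the lower bound, consider the simple random walk $S_k=2k(\bar U(k)-\frac12)$. Let $t_r$ be the time of its $r$-th return to zero. The excursion lengths are independent, with $\mathbb P(t_1>x)\asymp x^{-1/2}$. For $0<\zeta<1$, it follows that
$$\mathbb P(t_r>r^{2+\zeta})\le\frac{r\,\mathbb E\min\{t_1,r^{2+\zeta}\}}{r^{2+\zeta}}\le Cr^{-\zeta/2},\qquad\mathbb P(t_r\le r^{2-\zeta})\le e^{-r^{\zeta/2}/C}.$$
Both bounds are summable along powers of two, so $t_r=r^{2+o(1)}$ almost surely. Since zeros are centred, this proves (A.12) when $\beta=1/2$.

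Now let $\beta<1/2$. Fix $0<\zeta<1-2\beta$ and put $h=\lceil r^{1-2\beta-\zeta}\rceil$. A count $k\ge1$ is centred when $|S_k|\le2\kappa k^{1/2-\beta}$. So for large $r$, every $k\ge t_r$ with $|S_k|\le h$ is centred.

An excursion reaches the level $x\ge1$ with probability $1/(2x)$. If it does, it makes a geometric number of visits there, with mean $2x$. The number of visits thus has mean $1$ and second moment at most $4x$.

Consequently, the time spent at levels $1,\dots,h$ during excursions $r+1,\dots,2r$ has mean $rh$ and variance at most $4rh^3$. By Chebyshev's inequality, it is below $rh/2$ with probability at most $16h/r$. This is summable along powers of two. Hence $Z(t_{2r})\ge r^{2-2\beta-\zeta}/2$ for all large such $r$. Monotonicity and $\zeta\downarrow0$ give (A.12).

**Step 4: the ordinary counts stay balanced.** We claim that almost surely
$$m(s)\ge s^{1-o(1)}.\tag{A.13}$$
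Let $Z_i$ be the function $Z$ for ordinary policy $i$, and let $n_i(s)$ be its count after $s$ steps. A step is free exactly when the chosen policy is centred. Since $\max_in_i(s)\ge s/(K-1)$, the number of free steps among the first $s$ is
$$\sum_iZ_i(n_i(s))\ge s^{1-\beta-o(1)} .$$

By (A.9) and (A.10), each of these steps chooses a currently least-used policy with conditional probability at least $1/(C\ln(s+2))$. By Lévy's lemma, at least $s^{1-\beta-o(1)}$ of them do so. Each such step uses a different pair $(i,k)$, where $k\le m(s)$ is centred for $i$. Hence
$$s^{1-\beta-o(1)}\le\sum_iZ_i(m(s)+1).$$
This forces $m(s)\to\infty$, and (A.12) then gives (A.13).

**Step 5: the odds of the optimal policy.** Suppose that the inner chain has made $s$ steps and that policy $0$ is centred. Let $j$ be the off-centre ordinary policy, or any ordinary policy if there is none. By (A.9) and (A.11),
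$$\frac{q_t(0)}{1-q_t(0)}\le\frac{W_t(0)}{W_t(j)}\le\frac{C\ln(s+2)}{(N_0(t)+1)^{\beta}\,(m(s)+1)^{(K-2)\beta}}.$$
Fix $0<\theta<(K-2)\beta$. By (A.13), there is an almost surely finite function $B$ of the inner chain such that, whenever policy $0$ is centred,
$$\frac{q_t(0)}{1-q_t(0)}\le B\,(N_0(t)+1)^{-\beta}(s+1)^{-\theta}.\tag{A.14}$$
The law of $B$ does not depend on $\Delta$.

**Part (i).** Here $(K-2)\beta>1$, so we may take $\theta>1$. Policy $0$ is centred as long as it is unused. Given the inner chain, the probability that it is never used is therefore at least
$$\prod_{s\ge0}\big(1+B(s+1)^{-\theta}\big)^{-1}>0 .$$
On this event, the regret is $1/4$ in every episode.

**Part (ii).** Take $0<\theta<\min\{1,(K-2)\beta\}$ and $1-\theta<\lambda'<\lambda<1$. Set $n_1=\lceil T^\lambda\rceil$ and $\Delta=1/(8\sqrt{n_1})$. Define
$$\Gamma(n)=\sum_{k<n}(k+1)^\beta\,\mathbb I\{k\text{ centred for policy }0\}.$$

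If policy $0$ were a fair coin, then for every $0<\zeta<1$ we would have
$$\Gamma(n)\ge n^{(1-\zeta)\beta}\big(Z(n)-Z(\lceil n^{1-\zeta}\rceil)\big).$$
By (A.12), this would give $\Gamma(n)\ge n^{1-o(1)}$ almost surely. By Pinsker's inequality, the first $n_1$ actual utilities of policy $0$ are within total variation $\sqrt{2n_1}\,\Delta<1/5$ of fair coins. So for large $T$,
$$\mathbb P\big(\Gamma(n_1)\ge T^{\lambda'}\big)\ge3/4 .$$

On the other hand, let $s_t$ be the number of steps of the inner chain before episode $t$. Conditionally on the chain, (A.14) gives
$$\mathbb E\,\Gamma(N_0(T+1))\le B\;\mathbb E\sum_{t\le T}(s_t+1)^{-\theta}(1-q_t(0))\le B\sum_{s<T}(s+1)^{-\theta}\le\frac{B\,T^{1-\theta}}{1-\theta}.$$
The middle inequality holds because the chain advances with probability $1-q_t(0)$, and does so at most once from each $s$. By Markov's inequality and dominated convergence,
$$\mathbb P\big(\Gamma(N_0(T+1))\ge T^{\lambda'}\big)\to0 .$$

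Since $\Gamma$ is nondecreasing, for large $T$ we have $N_0(T+1)<n_1\le T/2$ with probability at least $1/2$. As $\mu^*$ has prior probability $1/2$,
$$R_T(\xi_\Delta)\ge T\Delta/8\ge T^{1-\lambda/2}/C .$$
Letting $\lambda\downarrow1-\theta$ and $\theta\uparrow\min\{1,(K-2)\beta\}$ completes the proof. ∎

### Proof of Theorem 3.1(ii)

For $\alpha>1/2$ and $K\ge3$, this is Theorem 4.1(ii).

For $\alpha\le1/2$, put $\Delta=\min\{1,\kappa T^{-\alpha}\}$ and take two equally likely deterministic simulators. In the first, policy $0$ has utility $\Delta$. In the second, policy $1$ does. All other utilities are zero. Every proposal up to episode $T$ is accepted, so the regret is $T\Delta/2$.

For $\alpha>1/2$ and $K=2$, the standard two-point argument applies. Take two equally likely simulators with Bernoulli means $\frac12\pm\frac1{20\sqrt T}$, in opposite orders. By Pinsker's inequality, the two laws of the history are within total variation $1/2$ at every episode up to $T$. So the wrong policy is chosen with probability at least $1/4$ in each episode, and the regret is $\Omega(\sqrt T)$. ∎
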